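# Safe Grid Search in Two Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe grid search returns finitely many fitted models such that, for each value of the regularization parameters, one of them is $\epsilon$-optimal. The smallest grids are built sequentially, whereas a predefined grid can be fitted in parallel. We ask how many rounds of fitting are really needed. For $k$ parameters and arbitrary nonnegative losses and penalties, we show that the optimal trade-off between the sizes of two parallel batches is $N_1N_2\asymp\epsilon^{-k}$, and we find its sharp dependence on the parameter range. Two batches therefore attain the fully sequential complexity $\epsilon^{-k/2}$, while one batch needs $\epsilon^{-k}$ fits. The design of the first batch matters. Random search is optimal, and the best Cartesian grid leads to $\Theta(\epsilon^{-2k^2/(3k+1)})$ fits. A deterministic strategy attains the optimal rate if and only if Danzer's problem has a positive answer in dimension $k$.

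## 1 Introduction

Many estimators minimize a loss plus a weighted sum of $k$ penalties. Tuning the weights means fitting the model on a grid. The grid is safe if the fits form an $\epsilon$-path, that is, if they contain an $\epsilon$-solution for every weight vector in the range of interest.

For one parameter, Giesen et al. (2010) constructed paths of size $O(1/\epsilon)$. Mairal & Yu (2012) and Giesen et al. (2012) reduced this to $O(1/\sqrt\epsilon)$ for the Lasso and other structured problems. Blechschmidt et al. (2015) extended path tracking to several parameters, with complexity $\epsilon^{-k/2}$. When the solution depends smoothly on the parameters, grids can be avoided altogether (Dong et al., 2025). Our starting point is Ndiaye et al. (2019), who give two kinds of one-dimensional safe grids. Each has a cost:

- Their *adaptive* grids cover a wide class of losses, but each fit must finish before the next parameter is known.
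- Their *uniform* grid can be fitted in parallel, but it requires a uniformly convex and smooth loss. This excludes the logistic, Huber and absolute losses.

They leave multi-dimensional grids to future work. It is natural to ask what lies between the two kinds: how much adaptivity does a safe grid of optimal size require?

Both extremes are classical in convex approximation. Sequential methods reach the optimal rate (Sonnevend, 1983; Rote, 1992; Lotov et al., 2004). So do the constructions of Dudley (1974) and Bronshtein & Ivanov (1975), but these use nearest-point projections, which a solver for the penalized problem does not provide. We know of no earlier method that reaches this rate with a bounded number of rounds of penalized fits and no regularity assumption.

**Contributions.** We show that two rounds suffice, for every $k$, with inexact solvers and without any smoothness or convexity. The first batch, which we call the *pilot*, leaves an uncertainty set in the $2k$-dimensional space of parameters and penalty values. The second batch needs only $O(1)$ fits per volume $\epsilon^k$ of this set. We bound the volume for several pilots and prove the lower bounds summarized in Table 1.

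| Strategy | Number of fits | $k=2$ |
|---|---|---|
| One batch | $\Theta(\epsilon^{-k})$ | $\epsilon^{-2}$ |
| Two batches, Cartesian pilot | $\Theta(\epsilon^{-2k^2/(3k+1)})$ | $\epsilon^{-8/7}$ |
| Two batches, random pilot | $\Theta(\epsilon^{-k/2})$ | $\epsilon^{-1}$ |
| Fully sequential | $\Theta(\epsilon^{-k/2})$ | $\epsilon^{-1}$ |

*Table 1: Worst-case complexity on a fixed parameter range.*

Several of our tools come from geometry. Sampling at random and then refining where the sample was unlucky is in the spirit of Chazelle & Friedman (1990). Our packing argument adapts Macbeath regions (Bárány & Larman, 1988) and the use of volume products by Arya et al. (2012). Bergstra & Bengio (2012) advocated random search for problems of low effective dimension. Here its advantage appears in the worst-case exponent of a certified method.

**Notation.** We write $|A|$ for the volume of $A$, $\#A$ for its cardinality and $A^\circ$ for its polar. The constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $k$ and may change from line to line.

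## 2 Problem setup

For $\lambda\in(0,\infty)^k$, let
$$P_\lambda(\beta)=f(X\beta)+\sum_{i=1}^k\lambda_i\Omega_i(\beta),\qquad V(\lambda)=\inf_{\beta\in\mathbb R^p}P_\lambda(\beta).$$
We assume only that $f\ge0$, $\Omega_i\ge0$ and $\Omega_i(0)=0$, and we normalize $f(0)\le1$. Then $V$ is concave, nondecreasing in each coordinate, and takes values in $[0,1]$.

The range is $[\lambda_{\min},\lambda_{\max}]^k$, where $\lambda_{\max}=2^L\lambda_{\min}$ for an integer $L\ge1$. Throughout, $\epsilon$ is smaller than a constant depending on $k$, and $L\le1/\epsilon$.

**Definition 1 ($\epsilon$-path).** A vector $\beta$ is an *$\epsilon$-solution* at $\lambda$ if $P_\lambda(\beta)\le V(\lambda)+\epsilon$. An *$\epsilon$-path* is a set that contains an $\epsilon$-solution at every $\lambda$ in the range.

A *fit* at $\lambda\in(0,\infty)^k$ returns an arbitrary $\epsilon_c$-solution $\beta^{(\lambda)}$, with $\epsilon_c=\epsilon/5$, together with its loss and penalty values. For convex problems this accuracy can be certified by a duality gap. Strategies access the problem only through fits, and may fit outside the range.

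**Definition 2 (Two-batch strategy).** A two-batch strategy chooses a finite pilot set of parameters, possibly at random, and fits them. From the results it chooses a second set and fits that too. It has *budget* $(N_1,N_2)$ if the pilot has at most $N_1$ points and, on every problem, the second batch has expected size at most $N_2$.

A strategy is *safe* if its fits always form an $\epsilon$-path. It is *valid* if they do so with probability at least $1/2$ on every problem. Our upper bounds are attained by safe strategies. Our lower bounds hold for all valid ones, even with exact fits, a convex loss and weighted $\ell_1$ penalties.

## 3 Bounds and approximation path

### 3.1 Preliminary results and technical tools

Split the range into $L^k$ dyadic *cells* $\prod_i[a_i,2a_i]$. Within one cell we use the coordinates $x_i=\lambda_i/a_i$ and write
$$P_x(\beta)=f(X\beta)+\langle\omega(\beta),x\rangle,\qquad\omega(\beta)=(a_i\Omega_i(\beta))_{i\le k}.$$
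The cell becomes $D_0=[1,2]^k$. Its pilot is a nonempty finite subset $Q$ of $D=[1/2,5/2]^k$.

Fix $\gamma\ge\epsilon$ such that every $\epsilon_c$-solution at a point of $D$ has $\omega(\beta)\in G:=[0,\gamma]^k$. One can always take $\gamma=4$, since such a solution satisfies $\|\omega(\beta)\|_1\le2\langle\omega(\beta),x\rangle\le2(1+\epsilon_c)$.

**Bounding the optimal value.** For $\omega\in\mathbb R^k$, set
$$b(\omega)=\max_{q\in Q}\big\{P_q(\beta^{(q)})-\epsilon_c-\langle\omega,q\rangle\big\}.$$
Every $\beta$ satisfies $f(X\beta)\ge b(\omega(\beta))$, because the pilot fits are $\epsilon_c$-solutions. Hence $\underline V\le V\le\overline V$ on $D$, where
$$\underline V(x)=\min_{\omega\in G}\{b(\omega)+\langle\omega,x\rangle\},\qquad\overline V(x)=\min_{q\in Q}P_x(\beta^{(q)}).$$
Let $\delta=\overline V-\underline V$. Wherever $\delta(x)\le\epsilon$, the pilot already contains an $\epsilon$-solution.

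**Step sizes.** When $\delta(x)>0$, define
$$S(x)=\Big\{\omega\in G:\ b(\omega)+\langle\omega,x\rangle\le\underline V(x)+\tfrac12\delta(x)\Big\},$$
$$\|v\|_x=\max_{\omega,\omega'\in S(x)}\langle\omega-\omega',v\rangle,\qquad B(x)=\{v:\|v\|_x\le\epsilon/8\}.$$
The polytope $B(x)$ plays the role of the step sizes of Ndiaye et al. (2019). It is known before the fit at $x$ is run.

**Lemma 1 (Safe region).** *If $x\in D_0$ and $\delta(x)>\epsilon$, then $x+B(x)\subset D$, and any fit at $x$ is an $\epsilon$-solution throughout $x+B(x)$.*

All proofs are in the Appendix.

**Definition 3 (Uncertainty set).**
$$\mathcal U=\big\{(x,\omega)\in D\times G:\ b(\omega)+\langle\omega,x\rangle<\overline V(x)-2\epsilon_c\big\}.$$

Thus $(x,\omega)\in\mathcal U$ when the bound $b$ leaves room for a model with penalty values $\omega$ that beats every pilot fit at $x$ by more than $2\epsilon_c$.

### 3.2 Discretization strategies

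> **Algorithm 1** `two_batch_path`
>
> 1. Fit the pilots of all cells in parallel.
> 2. In each cell, start from $Q'=\emptyset$. While some $x\in D_0$ has $\delta(x)>\epsilon$ and lies outside $\bigcup_{z\in Q'}(z+B(z))$, add such an $x$ to $Q'$.
> 3. Fit all the sets $Q'$ in parallel, and return the fits of both batches.

Step 2 is a polyhedral computation on the $k+1$ numbers attached to each pilot fit. It does not touch the data.

**Lemma 2 (Size of the second batch).** *For any pilot, Algorithm 1 terminates and is safe. In each cell, $\#Q'\le C|\mathcal U|\,\epsilon^{-k}$.*

It remains to choose a pilot that makes $\mathcal U$ small.

**Lemma 3 (Volume of the uncertainty set).**

1. *If $Q$ consists of $n$ independent uniform points of $D$, and $\gamma\le\bar\gamma$ for a non-random $\bar\gamma$, then $\mathbb E|\mathcal U|\le C\bar\gamma^k/n$.*
2. *If $Q$ meets every convex subset of $D$ of volume greater than $v$, then $|\mathcal U|\le\gamma^kv$.*
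3. *If $Q$ is the regular grid of mesh $h$ on $D$, corners included, and $\gamma=4$, then $|\mathcal U|\le Ch^{(k+1)/2}$.*

**Random pilot.** In the cell with lower corner $a$, take $n$ uniform points for $Q$. Add to the first batch two more fits, at $\lambda=4a$ and $\lambda=a/4$. They serve only to set
$$\gamma=4\big(P_{4a}(\beta^{(4a)})-P_{a/4}(\beta^{(a/4)})+\epsilon\big).\tag{1}$$

**Proposition 1 (Two batches suffice).** *For every $n\ge1$, Algorithm 1 with this pilot is safe and has budget*
$$N_1=(n+2)L^k,\qquad N_2\le C\,\frac{L^{2k-1}}{N_1\,\epsilon^k}.$$
*With $n=\lceil L^{-1/2}\epsilon^{-k/2}\rceil$, it uses $O(L^{k-1/2}\epsilon^{-k/2})$ fits in expectation. For $k=1$, equally spaced pilot points give the same bounds deterministically.*

For $k=1$ this is $O(\sqrt{L/\epsilon})$ fits for every loss. For comparison, Proposition 6 of Ndiaye et al. (2019) gives $O(L\sqrt{\nu/(\mu\epsilon)})$ for a $\nu$-smooth, $\mu$-strongly convex loss.

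The same algorithm makes the Dudley–Bronshtein–Ivanov rate attainable with two rounds of linear optimization.

**Corollary 1.** *Let $K$ be an unknown compact convex subset of the unit ball of $\mathbb R^{k+1}$. Two batches of linear minimizations over $K$, of expected total size $O(\epsilon^{-k/2})$, return points whose convex hull is always within Hausdorff distance $\epsilon$ of $K$.*

### 3.3 Limitations of predefined grids

For one parameter, a strongly convex and smooth loss makes adaptivity unnecessary at the rate $\epsilon^{-1/2}$ (Ndiaye et al., 2019, Proposition 5). This fails for general losses. With several parameters, it fails even for least squares.

**Proposition 2 (One batch).**

1. *The optimal size of a valid one-batch strategy is $\Theta((L/\epsilon)^k)$.*
2. *For $k\ge2$, a one-batch strategy that is valid for least squares with $k$ weighted $\ell_1$ penalties needs at least $c\,\epsilon^{-(k-1/2)}$ fits.*

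### 3.4 Complexity and adaptivity

**Lower bounds.** The trade-off in Proposition 1 is optimal, including its dependence on the range.

**Proposition 3 (Product law).** *Every valid two-batch strategy with budget $(N_1,N_2)$ and $L^k\le N_1\le c(L/\epsilon)^k$ satisfies*
$$N_1N_2\ge c\,L^{2k-1}\epsilon^{-k}.$$
*Without restriction on $N_1$, it satisfies $N_1+N_2\ge cL^{k-1/2}\epsilon^{-k/2}$. A valid strategy with any number of batches needs $c\,\epsilon^{-k/2}$ fits in expectation.*

On a fixed range, further rounds can therefore save only a constant factor in the worst case.

**Cartesian pilots.** A common practice is to run a coarse product grid and then refine it. Such a grid leaves whole slabs empty, and a crease of $V$ inside a slab can hide many models. No refinement rule repairs this in one round.

**Proposition 4 (Cartesian pilot).** *Let $L=1$. Suppose that the pilot of a valid two-batch strategy is a product grid of fixed shape $n_1\times\dots\times n_k$, with arbitrary and possibly random nodes. If $N_1=\prod_in_i\le c\,\epsilon^{-k}$, then*
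$$N_2\ge c\,N_1^{-(k+1)/(2k)}\,\epsilon^{-k}.$$
*Algorithm 1 with a regular grid attains this order. The optimal total number of fits with a Cartesian pilot is $\Theta(\epsilon^{-2k^2/(3k+1)})$.*

**Deterministic pilots.** A *Danzer set* is a subset of $\mathbb R^k$ that meets every convex set of volume one. Danzer's problem, posed in the 1960s, asks whether such a set can have only $O(T^k)$ points in the ball of radius $T$ about the origin (see Solomon & Weiss, 2016). To our knowledge it is open for every $k\ge2$. We do not solve it, but we show that it is the only obstacle to derandomization.

**Proposition 5 (Deterministic pilot).** *Let $L=1$ and $k\ge2$. There is a deterministic safe two-batch strategy with $O(\epsilon^{-k/2}\sqrt{\log(1/\epsilon)})$ fits. There is one with $O(\epsilon^{-k/2})$ fits if and only if Danzer's problem has a positive answer in $\mathbb R^k$.*

## 4 Validation path

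Ndiaye et al. (2019, Section 4) turn an $\epsilon$-path into a guarantee on the hold-out error. Their argument applies to our paths. Let $E_v(\beta)=\|y'-X'\beta\|_2$ be the error on validation data $(X',y')$.

**Corollary 2.** *Suppose that for each $\lambda$ in the range, $P_\lambda$ is $\mu$-strongly convex with minimizer $\hat\beta^{(\lambda)}$. Run the strategy of Proposition 1 with $\epsilon=\mu\epsilon_v^2/(2\|X'\|^2)$. Its output $\mathcal P$ always satisfies*
$$\min_{\beta\in\mathcal P}E_v(\beta)\le\inf_{\lambda\in[\lambda_{\min},\lambda_{\max}]^k}E_v(\hat\beta^{(\lambda)})+\epsilon_v,$$
*and it uses $O\big(L^{k-1/2}(\|X'\|/(\sqrt\mu\,\epsilon_v))^k\big)$ fits in expectation.*

We do not claim that this count is optimal for validation alone.

## 5 Conclusion

A random pilot followed by one refinement gives a safe grid whose size has the optimal order in $\epsilon$, for any number of penalties. One batch squares that size, and for $k\ge2$ a Cartesian pilot loses a polynomial factor.

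Our results are worst-case counts of fits. They ignore the savings from warm starts, their constants grow quickly with $k$, and we report no experiments. A practical version would need a cheaper form of Step 2 and better constants.

## 6 Appendix

### 6.1 Useful known results

**John's theorem.** A convex body $K\subset\mathbb R^k$ contains an ellipsoid whose dilate by $k$ about its center contains $K$. Consequently, $K$ contains a simplex and a box, each of volume at least $c|K|$. It also follows that $|K|\,|(K-K)^\circ|\ge c$.

**Danzer sets** (Solomon & Weiss, 2016, Theorems 1.4 and 1.6). Let $k\ge2$. Danzer's problem has a positive answer in $\mathbb R^k$ if and only if, for every small $v>0$, some set of $O(1/v)$ points meets all boxes of volume $v$ in $[0,1]^k$, in any orientation. Such sets with $O(v^{-1}\log(1/v))$ points exist unconditionally. By John's theorem, boxes can be replaced by convex sets in both statements.

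**Multidimensional Szemerédi theorem** (Furstenberg & Katznelson, 1978). Let $F\subset\mathbb Z^k$ be finite and let $\alpha>0$. For $m$ large enough, every subset of $\{0,\dots,m-1\}^k$ of density at least $\alpha$ contains $i_0+sF$ for some $i_0\in\mathbb Z^k$ and some integer $s\ge1$.

### 6.2 Proof of the bounds for the second batch

Fix $x\in D_0$ with $\delta:=\delta(x)>\epsilon$. The function
$$g_x(\omega)=b(\omega)+\langle\omega,x\rangle-\underline V(x)$$
is convex and nonnegative on $G$, and it vanishes at some $\omega_x\in G$. We have $S(x)=\{\omega\in G:g_x(\omega)\le\delta/2\}$. Contracting $\omega$ towards $\omega_x$ until it enters $S(x)$ gives
$$|\langle\omega-\omega_x,v\rangle|\le\max\{1,2g_x(\omega)/\delta\}\,\|v\|_x\qquad(\omega\in G).\tag{2}$$

Let $y=x+v\in D$ with $s:=\|v\|_x\le\delta/8$. Put $m=\underline V(x)+\langle\omega_x,v\rangle$ and
$$\psi_\pm(t)=t\pm s\max\{1,2t/\delta\}.$$
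Both functions are increasing.

Consider any pair $(\alpha,\omega)$ with $\omega\in G$ and $\alpha\ge b(\omega)$, and let $t=\alpha+\langle\omega,x\rangle-\underline V(x)$. Since $t\ge g_x(\omega)$, inequality (2) yields
$$\psi_-(t)\le\alpha+\langle\omega,y\rangle-m\le\psi_+(t).\tag{3}$$

We take infima in (3) over three families: the pairs $(b(\omega),\omega)$, the pairs $(f(X\beta),\omega(\beta))$ of the pilot fits, and the pairs of all $\beta$ with $\omega(\beta)\in G$. Writing $d=V(x)-\underline V(x)\in[0,\delta]$, we obtain
$$-s\le\underline V(y)-m\le0,\qquad|\overline V(y)-m-\delta|\le2s,\qquad V(y)-m\ge d-2s.\tag{4}$$
Here the upper bound on $\underline V(y)$ comes from choosing $\omega=\omega_x$. It follows that
$$\delta-2s\le\delta(y)\le\delta+3s,\qquad\psi_-(g_x(\omega))\le g_y(\omega)\le\psi_+(g_x(\omega))+s.\tag{5}$$

**Proof of Lemma 1.** The function $g_x$ is a maximum of affine functions with slopes $x-q\in[-2,2]^k$. For each $i$, one of the points $\omega_x\pm\frac\epsilon4e_i$ lies in $G$, and hence in $S(x)$. So $S(x)$ has nonempty interior and $\|v\|_x\ge\frac\epsilon4\|v\|_\infty$. Therefore $B(x)\subset[-\frac12,\frac12]^k$ and $x+B(x)\subset D$.

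Let $y\in x+B(x)$, so that $s\le\epsilon/8$. A fit at $x$ has $t\le d+\epsilon_c$ in (3), whence
$$P_y(\beta^{(x)})-m\le\psi_+(d+\epsilon_c)\le d+2\epsilon_c+2s.$$
By (4), its suboptimality at $y$ is at most $2\epsilon_c+4s<\epsilon$. ∎

**Proof of Lemma 2.** We first show that, for $y\in x+B(x)$,
$$\tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x.\tag{6}$$
If $\omega\in S(x)$, then (5) gives $g_y(\omega)\le\delta/2+2s\le\delta(y)$. By convexity, $S(x)\subset\omega_y+2(S(y)-\omega_y)$, which proves the left inequality.

If $g_x(\omega)>\delta$, then (5) gives $g_y(\omega)\ge\delta-2s>\delta(y)/2$. Hence $S(y)\subset\{g_x\le\delta\}\cap G\subset\omega_x+2(S(x)-\omega_x)$, which proves the right inequality.

Let $x_1,x_2,\dots$ be the points chosen in Step 2. The sets $x_j+\frac15B(x_j)$ are pairwise disjoint. Indeed, if $y$ belonged to those with indices $i<j$, two applications of (6) would give
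$$\|x_j-x_i\|_{x_i}\le\|y-x_i\|_{x_i}+4\|y-x_j\|_{x_j}\le\epsilon/8,$$
contrary to the choice of $x_j$.

Next, take $x=x_j$, $y\in x+\frac15B(x)$ and $\omega\in S(x)$. Then $s\le\epsilon/40$, and (5) gives
$$\overline V(y)-b(\omega)-\langle\omega,y\rangle=\delta(y)-g_y(\omega)\ge\delta/2-4s>2\epsilon_c.$$
So $\mathcal U$ contains the disjoint products $(x_j+\frac15B(x_j))\times S(x_j)$. Since $B(x)=\frac\epsilon8(S(x)-S(x))^\circ$, each product has volume at least $c\epsilon^k$ by John's theorem.

This proves termination and the bound on $\#Q'$. Safety follows from the stopping rule and Lemma 1. ∎

### 6.3 Proof of the volume bounds

Fix $\omega$. Let $\phi_\omega(x)=\langle\omega,x\rangle-V(x)$ and, for $q\in Q$, let $\ell_q(x)=\langle\omega,x\rangle-P_x(\beta^{(q)})$. The function $\phi_\omega$ is convex. Each $\ell_q$ is an affine minorant of it with $\ell_q(q)\ge\phi_\omega(q)-\epsilon_c$. The definitions of $b$ and $\overline V$ give
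$$(x,\omega)\in\mathcal U\ \Longrightarrow\ \ell_q(x)<\ell_q(q)-\epsilon_c\quad\text{for all }q\in Q.\tag{7}$$

**Proof of Lemma 3, part 2.** The slice $\mathcal U^\omega=\{x:(x,\omega)\in\mathcal U\}$ is convex, because $\overline V$ is concave. By (7) it contains no pilot point, so its volume is at most $v$. Integrate over $\omega\in G$. ∎

**Proof of part 1.** A bound on the largest convex set missed by a random sample would lose a logarithm, so we argue pointwise in $(x,\omega)$.

Let $v=|D|/n$. There are a level $\tau$ and a convex body $K\subset D$ of volume $v$ such that $\phi_\omega\le\tau$ on $K$ and $\phi_\omega\ge\tau$ on $D\setminus K$. Indeed, if the set of minimizers over $D$ has volume at least $v$, cut it with a half-space. Otherwise take a sublevel set, whose volume varies continuously above the minimum level. The body $K$ does not depend on the pilot.

For $x\in D$, put
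$$K_x=\operatorname{conv}(K\cup\{x\}),\qquad E_x=\tfrac12(x+K_x)\setminus K.$$
The sublevel sets of $x\mapsto|K_x|$ are the illumination bodies of Werner (1994).

We claim that $(x,\omega)\in\mathcal U$ implies $Q\cap E_x=\emptyset$. A point $q\in Q\cap E_x$ can be written as $(1-t)z+tx$ with $z\in K$ and $t\in[1/2,1]$. Since $q\notin K$,
$$\ell_q(z)\le\phi_\omega(z)\le\phi_\omega(q)\le\ell_q(q)+\epsilon_c.$$
Combining this with (7) gives
$$\ell_q(q)=(1-t)\ell_q(z)+t\ell_q(x)<\ell_q(q)+(1-2t)\epsilon_c,$$
a contradiction.

The event $Q\cap E_x=\emptyset$ does not depend on the solver. Since $E_x\subset D$, its probability is at most
$$\exp(-|E_x|/v)\le\exp\big(1-2^{-k}|K_x|/v\big).$$

Choose a simplex $\Sigma\subset K$ with $|\Sigma|\ge cv$, and let $u$ denote the affine coordinates of $x$ in which $\Sigma$ is the standard simplex. Replacing one vertex of $\Sigma$ by $x$ shows that $|K_x|\ge|\Sigma|\,\|u\|_\infty$. Hence
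$$\mathbb E|\mathcal U^\omega|\le k!\,|\Sigma|\int_{\mathbb R^k}e^{1-c\|u\|_\infty}\,du\le C/n.$$
Integrate over $\omega\in[0,\bar\gamma]^k$. ∎

**Proof of part 3.** On $D$, the functions $V$ and $x\mapsto P_x(\beta^{(q)})$ are $C$-Lipschitz. Rounding to the grid gives
$$\overline V\le V+\epsilon_c+Ch,\qquad b(\omega)\ge-\min_D\phi_\omega-\epsilon_c-Ch\quad(\omega\in G).$$
So $\phi_\omega(x)\le\min_D\phi_\omega+Ch$ on $\mathcal U$. For two points $(x,\omega)$ and $(x',\omega')$ of $\mathcal U$, adding the inequalities $\phi_\omega(x)\le\phi_\omega(x')+Ch$ and $\phi_{\omega'}(x')\le\phi_{\omega'}(x)+Ch$ gives $\langle\omega-\omega',x-x'\rangle\le Ch$. In the coordinates of Minty (1962), this reads
$$\|(x+\omega)-(x'+\omega')\|_2^2\le\|(x-\omega)-(x'-\omega')\|_2^2+Ch.$$

Let $\mathcal U_+=\{(x+v,\omega):(x,\omega)\in\mathcal U,\ \|v\|_2\le\sqrt h\}$. On this bounded set, $x-\omega$ determines $x+\omega$ to within $C\sqrt h$. Therefore $|\mathcal U_+|\le Ch^{k/2}$.

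Consider a slice $\mathcal U^\omega$ of positive volume. It is convex and misses the grid, so the shortest semi-axis of its John ellipsoid is at most $Ch$. Up to a null set, the corresponding slice of $\mathcal U_+$ contains this ellipsoid with every semi-axis increased by $\sqrt h$. Hence $|\mathcal U^\omega|\le C\sqrt h\,|\mathcal U_+^\omega|$. Integrating over $\omega$ proves the claim. ∎

### 6.4 A family of hard problems

Let $A_1,\dots,A_p$ be affine functions of $\lambda$ with positive intercepts and slopes. Consider
$$P_\lambda(\beta)=\Big|1-\sum_l\beta_l\Big|+\sum_lA_l(\lambda)|\beta_l|.\tag{8}$$
This is least absolute deviation regression with $k$ weighted $\ell_1$ penalties, where the intercepts contribute $p$ further observations. We have $V=\min\{1,A_1,\dots,A_p\}$. The solver returns the first exact solution in the list $0,e_1,\dots,e_p$.

**Definition 4 (Trap).** A *trap of height* $\eta>0$ in a cell consists of a point $z\in D_0$, an invertible matrix $M$, a number $R\ge3$ and a nonempty finite set $\mathcal J\subset\mathbb Z^k$. We require that the *holes*
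$$H_j=z+M(Rj+[-1,1]^k),\qquad j\in\mathcal J,$$
lie in $D_0$, and that
$$\eta\|M^{-\top}j\|_1\le1/16\quad\text{for all }j\in\mathcal J\cup\{e_1,\dots,e_k\}.\tag{9}$$

The holes are pairwise disjoint. Since $\|Me_1\|_\infty\le1/2$ and $\langle M^{-\top}e_1,Me_1\rangle=1$, condition (9) forces $\eta\le1/32$.

Let $r=\lceil\log_2(8k)\rceil$ and $L'=\lceil L/r\rceil$. Call a cell *marked* if its lower corner is $\lambda_{\min}(2^{ri_1},\dots,2^{ri_k})$ with $i\in\{0,\dots,L'-1\}^k$. A *layer* is the set of marked cells with a given value of $i_1+\dots+i_k$. There are at most $kL'$ layers. A *configuration of height $\eta$* is a layer with a trap of height $\eta$ in each of its cells.

**Lemma 4 (Hiding models).** *Fix $\eta\ge192k\epsilon$.*

1. *For each configuration of height $\eta$, there is a problem (8) on which the fits form an $\epsilon$-path only if every hole contains a fitted parameter.*
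2. *Draw a configuration of height $\eta$ independently of the randomness of a valid two-batch strategy. If the pilot misses at least $J$ holes with probability at least $3/4$, then $N_2\ge cJ(\eta/\epsilon)^k$.*

**Proof.** *Construction.* Put $t=24k\epsilon/\eta\le1/8$ and
$$\mathcal W=(5t\mathbb Z)^k\cap[-\tfrac18,\tfrac18]^k,\qquad\text{so that}\quad\#\mathcal W\ge(40t)^{-k}.$$
For each hole $H_j$ choose some $w\in\mathcal W$. In the coordinates of its cell, write
$$\xi=M^{-1}(x-z),\qquad\zeta=\xi-Rj,\qquad\pi_j=4\langle j,\xi\rangle-2R\|j\|_2^2.$$
Attach to the hole the following affine functions of $x$, where $i=1,\dots,k$:

- the *outer pieces* $\pi_j\pm\zeta_i$;
- the *inner pieces* $\pi_j+\frac14\pm\frac12(\zeta_i-w_i)$;
- the *hidden piece* $\pi_j+\frac14+t$.

Each piece $\ell$ of each hole gives one function in (8), namely
$$A=\frac12+\frac1{12k}\Big(2\sum_ix_i-\eta\,\ell(x)\Big).$$
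We list these functions in an order that does not depend on the choices of $w$. Within a cell, a larger $\ell$ means a smaller objective.

*The problem is well defined.* By (9), the gradient of $\eta\ell$ has $\ell_1$ norm at most $5/16$. At the center of $H_j$,
$$\eta\pi_j=2\eta\langle M^{-\top}j,MRj\rangle\in[0,1/8],$$
because $\|MRj\|_\infty\le1$. Thus $|\eta\ell|\le1$ on $D_0$ and $|\eta\ell(0)|\le2$. So $A$ has a positive intercept, and its slopes in $x$ are at least $1/(12k)$.

On its own cell, $A\le11/12$. On any other cell of the layer, some $x_i\ge8k$, so $A\ge1$. Since $\epsilon<1/12$, neither the zero vector nor a model attached to another cell can be an $\epsilon$-solution in a cell of the layer.

*The choice of $w$ is invisible outside its hole.* Outside $H_j$ we have $\|\zeta\|_\infty>1$. There the largest outer piece, $\pi_j+\|\zeta\|_\infty$, strictly exceeds all inner and hidden pieces of $H_j$. So fits outside $H_j$ do not depend on its $w$.

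*The hidden model is needed.* Consider the point $\zeta=w$. The outer and inner pieces of $H_j$ are at most $\pi_j+\frac14$ there. For another hole $H_{j+d}$ of the same trap, the previous paragraph bounds all its pieces by
$$\pi_{j+d}+\|w-Rd\|_\infty=\pi_j+4\langle d,w\rangle-2R\|d\|_2^2+\|w-Rd\|_\infty\le\pi_j+\tfrac18.$$
The last step uses $\|d\|_\infty\le\|d\|_1\le\|d\|_2^2$ for integer vectors. So the hidden piece exceeds all other pieces of the cell by at least $t$. This amounts to $\eta t/(12k)=2\epsilon$ in the objective, so the solver must have returned the hidden model.

Comparison with the inner pieces shows that it does so only in the *target* $\{\|\zeta-w\|_\infty\le2t\}\subset H_j$. This proves part 1.

*Counting.* Choose the points $w$ independently and uniformly from $\mathcal W$. Fix a hole $H$. Condition on the configuration, the randomness of the strategy, and the choices in all other holes.

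If the pilot misses $H$, the second batch $Q'$ is then determined. The $\#\mathcal W$ possible targets in $H$ are disjoint, so the conditional probability of success is at most $\#(Q'\cap H)/\#\mathcal W$. Summing over the holes gives
$$\mathbb E\,\#Q'\ \ge\ \#\mathcal W\cdot\mathbb E\big[\mathbf 1_{\text{success}}\cdot\#\{\text{missed holes}\}\big]\ \ge\ \#\mathcal W\cdot J/4.$$
Since $N_2$ bounds the expected size on every problem, part 2 follows. ∎

### 6.5 Proof of the complexity bounds

**Proof of Proposition 1.** In the original coordinates, let $\Delta_a=V(4a)-V(a/4)\in[0,1]$. If $\beta$ is an $\epsilon_c$-solution at $x\in D$, then
$$V(x/2)\le P_x(\beta)-\tfrac12\langle\omega(\beta),x\rangle.$$
Hence $\|\omega(\beta)\|_1\le4(\Delta_a+\epsilon_c)$. The number $\gamma$ in (1) lies between $4\Delta_a+3\epsilon$ and $4\Delta_a+5\epsilon$, so it is an admissible choice.

The cells split into at most $kL^{k-1}$ diagonal chains $a,2a,4a,\dots$. Along each chain, the sum of the $\Delta_a$ telescopes to at most $4$. Lemma 2 and part 1 of Lemma 3 bound the expected size of the second batch by
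$$\frac C{n\epsilon^k}\sum_a(\Delta_a+\epsilon)^k\le\frac Cn\big(L^{k-1}\epsilon^{-k}+L^k\big)\le\frac{CL^{k-1}}{n\epsilon^k},$$
where we used $L\le1/\epsilon$. This gives the stated budget. For $k=1$, use part 2 of Lemma 3 with $v=C/n$ instead. ∎

**Proof of Proposition 3.** Let $m=\lceil(32N_1)^{1/k}/L'\rceil$. Since $N_1\ge L^k$, we have $m^k\le CN_1/L^k$. Divide $D_0$ into $m^k$ equal cubes. Choose one of these cubes and one marked cell, uniformly and independently.

In every cell of the chosen cell's layer, place the trap with $z$ the center of the chosen cube and
$$M=I/(3m),\qquad R=3,\qquad\mathcal J=\{0\},\qquad\eta=1/(48m).$$
The assumption $N_1\le c(L/\epsilon)^k$ ensures that $\eta\ge192k\epsilon$.

The $(L'm)^k$ possible holes are disjoint, so the pilot hits the hole of the chosen cell with probability at most $1/32$. Given the configuration, that cell is uniform in its layer. By Markov's inequality, the pilot hits more than half of the holes with probability at most $1/16$.

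Moreover, the layer has fewer than $L'^{\,k-1}/(16k)$ cells with probability at most $1/16$. So Lemma 4 applies with $J=L'^{\,k-1}/(32k)$ and gives
$$N_2\ge cL^{k-1}(m\epsilon)^{-k}\ge cL^{2k-1}/(N_1\epsilon^k).$$

In this range of $N_1$, the bound on $N_1+N_2$ follows from the inequality of arithmetic and geometric means. It is immediate for larger $N_1$. If $N_1<L^k$, apply the product law with budget $(L^k,N_2)$ and use $L\le1/\epsilon$.

For an unrestricted number of batches, take one cell and the trap
$$M=I/(4m),\quad z=\big(1+\tfrac1{4m}\big)\mathbf 1,\quad R=3,\quad\mathcal J=\{0,\dots,m-1\}^k,\quad\eta=1/(64km^2).$$
Here $m$ is the largest integer for which $\eta\ge192k\epsilon$. By part 1 of Lemma 4, success requires $m^k\ge c\epsilon^{-k/2}$ fits. ∎

**Proof of Proposition 2.** *Part 1.* The lower bound is Proposition 3 with $N_2=0$. For the upper bound, use a geometric grid of ratio $1+\epsilon/2$ on each axis. Each $\lambda$ has a grid point $q$ with $\lambda\le q\le(1+\epsilon/2)\lambda$ coordinatewise, and then
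$$P_\lambda(\beta^{(q)})\le V(q)+\epsilon_c\le(1+\epsilon/2)V(\lambda)+\epsilon_c\le V(\lambda)+\epsilon.$$

*Part 2.* Work in one cell, and replace the first term of (8) by $\frac12(1-\sum_l\beta_l)^2$. For $z\in D_0$, use the linear functions
$$A_0(x)=\frac1{2k}\sum_i\frac{x_i}{z_i},\qquad A_{i,\pm}(x)=A_0(x)\pm\frac1{4k}\Big(\frac{x_i}{z_i}-\frac{x_1}{z_1}\Big)+8\epsilon\frac{x_1}{z_1}\quad(2\le i\le k).$$
At $q$, the solver returns the exact solution $se_l$, where $l$ minimizes $A_l(q)$ and $s=(1-A_l(q))_+$. Its suboptimality at $z$ is
$$\tfrac12\big(s-\tfrac12\big)^2+8\epsilon s\,\mathbf 1_{l\ne0}.$$
For this to be at most $\epsilon$, we need $|s-\frac12|\le\sqrt{2\epsilon}$ and $l=0$. These conditions imply
$$q_1/z_1=1+O(\sqrt\epsilon),\qquad q_i/z_i=(q_1/z_1)(1+O(\epsilon))\quad(i\ge2).$$
For fixed $q$, the set of such $z\in D_0$ has volume $O(\epsilon^{k-1/2})$. Choose $z$ uniformly and take a union bound over the batch. ∎

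**Proof of Proposition 4.** We may assume that $n_1\le N_1^{1/k}$. Let $m=\lceil2\sqrt{n_1}\rceil$. Divide $[1,2]$ into $m^2$ equal intervals, and let $z_1$ be the midpoint of a uniformly chosen one. Put $z_i=1+1/(4m)$ for $i\ge2$, and take the trap with $R=3$ and
$$M=\operatorname{diag}\Big(\frac1{4m^2},\frac1{4m},\dots,\frac1{4m}\Big),\quad\mathcal J=\{0\}\times\{0,\dots,m-1\}^{k-1},\quad\eta=\frac1{64km^2}.$$
We have $\eta\ge192k\epsilon$ because $N_1\le c\epsilon^{-k}$.

With probability at least $3/4$, no node of the first axis lies in the interior of the chosen interval. The pilot then misses all $m^{k-1}$ holes. By Lemma 4,
$$N_2\ge c\,m^{k-1}(m^2\epsilon)^{-k}\ge cN_1^{-(k+1)/(2k)}\epsilon^{-k}.$$
Lemma 2 and part 3 of Lemma 3, with $h\asymp N_1^{-1/k}$, give the matching upper bound. The two batches balance at $N_1\asymp\epsilon^{-2k^2/(3k+1)}$. ∎

**Proof of Proposition 5.** *Upper bounds.* Take $\gamma=4$. If the pilot meets all convex subsets of $D$ of volume greater than $v$, then $N_2\le Cv\epsilon^{-k}$ by Lemmas 2 and 3. Use the point sets of Section 6.1 with $v=\epsilon^{k/2}\sqrt{\log(1/\epsilon)}$. If Danzer's problem has a positive answer, use $v=\epsilon^{k/2}$ instead.

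*Converse.* Suppose that the answer is negative, and fix an arbitrary $T>0$. By Section 6.1, there is an $n$ such that every set of at most $n$ points in $[0,1]^k$ misses a convex subset of volume at least $T/n$. By John's theorem, it then misses a closed parallelepiped
$$\Pi=y+M_0[-1,1]^k\subset(0,1)^k,\qquad M_0\text{ rational},\quad|\det M_0|\ge cT/n.$$
Missing a closed set is an open condition on $n$-tuples of points. By compactness, $\Pi$ can always be taken from a fixed finite family $\mathcal B$.

For each $\Pi\in\mathcal B$, fix an integer $R_0\ge3$ such that $R_0M_0$ is an integer matrix. Also fix $\Gamma$ so large that
$$\mathcal J=\{j\in\mathbb Z^k:\|M_0^{-\top}j\|_1\le\Gamma\}$$
contains $e_1,\dots,e_k$ and has at least $c\,\Gamma^k|\det M_0|$ elements. None of these choices depends on $\epsilon$.

Now assume that, for all small $\epsilon$, some deterministic safe two-batch strategy uses at most $N=C_0\epsilon^{-k/2}$ fits. Divide $D_0$ into $m^k$ equal cubes, with $m=\lceil(2N/n)^{1/k}\rceil$. At least half of them have at most $n$ pilot points in their interior.

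Hence there are $\Pi\in\mathcal B$ and a set $Z\subset\{0,\dots,m-1\}^k$ of density at least $1/(2\#\mathcal B)$ such that the pilot misses $\mathbf 1+(i+\Pi)/m$ for all $i\in Z$. For small $\epsilon$, the multidimensional Szemerédi theorem gives $i_0$ and an integer $s\ge1$ with
$$i_0+sR_0M_0\mathcal J\subset Z.$$
The corresponding empty parallelepipeds are exactly the holes of the trap
$$z=\mathbf 1+\frac{i_0+y}m,\qquad M=\frac{M_0}m,\qquad R=sR_0,\qquad\eta=\frac1{16m\Gamma}.$$

For small $\epsilon$ we have $nm^k\le CN$. We also have $\eta\ge192k\epsilon$, since $m$ grows like $\epsilon^{-1/2}$. The pilot is deterministic, so Lemma 4 applies to this fixed trap and gives
$$N\ge c\,\Gamma^k|\det M_0|\,(m\Gamma\epsilon)^{-k}\ge\frac{cT}{nm^k\epsilon^k}\ge\frac{cT}{N\epsilon^k}.$$
Thus $C_0^2\ge cT$, with $c$ depending only on $k$. Since $T$ was arbitrary, this is a contradiction. ∎

### 6.6 Proof of the corollaries

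**Proof of Corollary 1.** For $L=1$, the proof of Proposition 1 uses only that the loss and penalties are nonnegative on some set of models, and that $V\le1$ on $[1/4,4]^k$. Let $d=k+1$. Take the models to be the points $\beta=(\beta_0,\dots,\beta_k)\in K$, with loss and penalties
$$\frac{3d\pm\beta_0-3\sum_{i\ge1}\beta_i}{22d}\qquad\text{and}\qquad\Omega_i(\beta)=\frac{2+2\beta_i}{22d}.$$
A fit at $\lambda$ is a linear minimization in the direction $(\pm1,2\lambda-3\cdot\mathbf 1)$. As $\lambda$ ranges over $[1,2]^k$, this direction covers a facet of $[-1,1]^d$.

Treat all $2d$ facets in parallel, at accuracy $\epsilon/(22d)$. The support functions of $K$ and of the hull of the returned points then differ by at most $\epsilon$ on the boundary of the cube. By homogeneity, the same holds on the unit sphere. ∎

**Proof of Corollary 2.** For each $\lambda$ in the range, $\mathcal P$ contains an $\epsilon$-solution $\beta$. Strong convexity gives $\|\beta-\hat\beta^{(\lambda)}\|_2\le\sqrt{2\epsilon/\mu}$. Therefore
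$$E_v(\beta)\le E_v(\hat\beta^{(\lambda)})+\|X'\|\sqrt{2\epsilon/\mu}=E_v(\hat\beta^{(\lambda)})+\epsilon_v.$$
The number of fits is given by Proposition 1. ∎
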